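# Certifying Differential Privacy with Little or No Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified Differential Privacy, introduced by Bell, Goldwasser, Kim and Watson (CRYPTO 2024), lets an auditor check that a curator's answer is private. Their protocol uses public coins drawn after the curator commits. They state that Fiat–Shamir cannot remove this interaction from any Certified DP protocol, because the curator can rerun the protocol until it likes the answer. We ask: *how much accuracy does this attack really cost?*

We study a single release with finitely many possible answers. The database is fixed independently of the public setup, the curator controls all of its own coins, and the verifier has $K$ equally likely challenges. Non-interactive schemes have $K=1$. Let $\epsilon\le1$, let $\delta$ be sufficiently small, and put $\epsilon^*=\epsilon\ln(1+\epsilon K)/\ln(1/\delta)$.

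1. For $K\le\delta^{-1/15}$, every certified $(\epsilon,\delta)$-DP scheme yields an ordinary $(O(\epsilon^*),O(\delta^{1/15}))$-DP mechanism for the same task. A failure probability $\beta$ becomes $O(K\beta+\delta^{1/15})$.
2. Conversely, in the same range of $K$, every $(c\epsilon^*,c\epsilon^*\delta)$-DP mechanism yields a certified $(\epsilon,\delta)$-DP scheme, for a small constant $c>0$. This uses a random oracle and the discrete logarithm assumption, and need not be efficient in the size of the task. Non-interactive Certified DP therefore exists, at the price of replacing $\epsilon$ by $\Theta(\epsilon^2/\ln(1/\delta))$.
3. For one counting query on a large database, with constant failure probability and $\delta\le(\epsilon/20)^{30}$, the optimal error is $\Theta\big(1/\epsilon+\ln(1/\delta)/(\epsilon^2K)\big)$ for every $K$. Under the same cryptographic assumptions, it is attained in time polynomial in $K$ and the other parameters.

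## 1 Introduction

A differentially private answer is supposed to be random, and an auditor who sees one answer cannot tell whether it was. Bell, Goldwasser, Kim and Watson [2] solve this problem by having the curator and auditor flip the noise together. The curator commits to secret bits, the auditor replies with public bits, and the noise is computed from their XOR inside the commitments.

The order of these steps matters. To make the result publicly verifiable, [2] proposes a randomness beacon, with timestamps showing that the beacon spoke after the curator. A certificate that the curator could simply publish would be easier to deploy.

**The Case of Fiat–Shamir.** If a hash function replaces the auditor, the curator can *grind*: it reruns the protocol and keeps its favorite outcome. Theorem 4.5 of [2] shows that grinding breaks certified probabilistic mechanisms, which must enforce one exact output distribution. Remark 4.5 of [2] asserts, without proof, that a similar attack breaks every Certified DP protocol.

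However, Certified DP does not ask for one exact distribution. It tolerates a curator who changes the probability of every event by a small factor.

**This Work.** We show that this tolerance makes non-interactive certification possible. We determine the resulting loss in accuracy, and how much of it a short challenge recovers.

### 1.1 Our contributions

**A Model of Limited Interaction.** We allow unlimited public randomness before the curator speaks. We count only the coins that the verifier uses afterwards, which take $K$ equally likely values. As in the attack of [2], a cheating curator commits to the true database but chooses all of its coins. As in the definitions of [2], probabilities include the randomness of the setup.

**Grinding Squares the Privacy Parameter.** Write
$$L=\ln(1/\delta),\qquad \epsilon^*=\frac{\epsilon\,\ln(1+\epsilon K)}{L}.$$
We give reductions in both directions between certified $\epsilon$-DP and ordinary $\Theta(\epsilon^*)$-DP. When $\delta\le\epsilon$, they lose a polynomial in $\delta$ and a factor $O(K)$ in the failure probability. At $K=1$ we have $\epsilon^*=\Theta(\epsilon^2/L)$, and at $K=\lfloor\delta^{-1/15}\rfloor$ we have $\epsilon^*=\Theta(\epsilon)$ once $\delta$ is small relative to $\epsilon$.

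The case $K=1$ is a counterexample to Remark 4.5 of [2] as it applies to Certified DP. It is consistent with their Theorem 4.5, since our schemes do not enforce an exact distribution.

**Prior Work.** Biswas and Cormode [4] and Bell et al. [2] certify Binomial noise interactively. The latter use $8\log(2/\delta)/\epsilon^2$ public bits after the commitment. Meisingseth, Rechberger and Schmid [14] extend random variable commitments to all efficiently sampleable distributions and certify a Laplace mechanism. We know of no earlier bound relating the accuracy of Certified DP to its interaction.

**Structure of Manuscript.** Section 2 gives preliminaries. Section 3 defines the model and proves the general lower bound. Section 4 proves the converse, and Section 5 treats counting queries.

### 1.2 Technical Overview of Contributions

Throughout, $0<\epsilon\le1$, and the sets of databases and answers are finite. Constants are not optimized.

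**Theorem 1.** *Let $\delta$ be smaller than an absolute constant and let $K\le\delta^{-1/15}$. Consider a certified $(\epsilon,\delta)$-DP scheme with $K$ challenges, whose honest output on $D$ has law $p_D$. There is an $(O(\epsilon^*),O(\delta^{1/15}))$-DP mechanism $\mathsf M^*$ such that, for every $D$ and every set $E$ of answers,*
$$\Pr[\mathsf M^*(D)\in E]\le 51K\,p_D(E)+9\delta^{1/15}.$$

Taking $E$ to be the inaccurate answers transfers lower bounds from ordinary DP to Certified DP.

The proof plays the two privacy guarantees against each other. Fix the setup and change the database one record at a time. By the honest curator's privacy, an answer needs about $L/\epsilon$ steps to go from very unlikely to likely. During many of these steps, a grinding curator can both produce that answer and avoid it. By the guarantee against dishonest curators, only $O(\epsilon K)$ answers can be in this state on average. We obtain $\mathsf M^*$ by weighting answers on a scale that changes only in this state, and only slowly.

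**Theorem 2.** *Let $\delta\le1/10$, $K\le1/\delta$, $\epsilon_0=\epsilon^*/256$ and $\delta_0=\epsilon_0\delta/400$. Let $\mathsf M$ be $(\epsilon_0,\delta_0)$-DP. In the random oracle model, under the discrete logarithm assumption, there is a certified $(\epsilon,\delta)$-DP scheme with $K$ challenges in which every efficient prover on $D$ satisfies*
$$\Pr[\mathbf{Output}\in E]\le3\Pr[\mathsf M(D)\in E]+\delta+\mathrm{negl}(\lambda)$$
*for every set $E$ of answers. The scheme has three messages, and one message when $K=1$.*

Here the curator commits to a table of $K$ answers, and the verifier opens one. The setup and the database determine the contents of the table, except for a little rounding freedom. That freedom is enough to give the honest curator privacy, and too little for a cheater to exploit. We make no efficiency claim in the size of $\mathsf M$.

For a counting query, we obtain an efficient scheme and matching bounds with no loss in the failure probability.

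**Theorem 3.** *Fix $\beta\in(0,1/3]$. Let $\delta\le(\epsilon/20)^{30}$, $n\ge L/\epsilon^2$ and $K\ge1$. Consider certified $(\epsilon,\delta)$-DP schemes with $K$ challenges for a non-constant counting query on $n$ records. The optimal error $\alpha\ge1$ at failure probability $\beta$ is*
$$\Theta_\beta\!\left(\frac1\epsilon+\frac{L}{\epsilon^2K}\right).$$
*The lower bound is unconditional. The upper bound uses the cryptographic assumptions of Theorem 2, and runs in time polynomial in $\lambda,n,K$ and the circuit size of the predicate.*

Thus each challenge bit halves the excess error. To reach the error $O(1/\epsilon)$ of a trusted curator, $\log_2(1/\epsilon)+\log_2\ln(1/\delta)\pm O(1)$ bits after the commitment are necessary and sufficient.

**Corollary 1.** *Let $\delta=n^{-c}$ for a constant $c\ge30$, let $d\ge L$, and let $n\ge\sqrt d\,L^{3/2}/\epsilon^2$ be sufficiently large. Consider releasing all $d$ column sums of a database in $\{\pm1\}^{n\times d}$ at once. Under the cryptographic assumptions of Theorem 2, and without regard to efficiency, the optimal expected error per column of non-interactive Certified DP is $\Theta(\sqrt d\,L^{3/2}/\epsilon^2)$.*

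### 1.3 Discussion and Related Works

**Public and Private Randomness in DP.** Canonne, Su and Vadhan [6] and Ghentiyala [9] study how few random bits a trusted curator needs. Closest to our counting bound, Kalinin and Pagh [10] show that a count with error $\alpha$ needs private entropy $\Omega(1/(\epsilon\alpha))$, even given public randomness. In these works the private coins are honest. We must also control what happens when they are chosen adversarially.

**Correlated Sampling.** Correlated sampling links privacy to replicability in [5]. The sampler in Section 4.2 is a finite, truncated version of the Poisson private representation of Liu, Chen, Özgür and Li [11], who designed it for compression and proved its privacy given the shared randomness. We add the truncation, its calibration to $K$, and the guarantee against a curator who ignores the prescribed probabilities.

**Other Ingredients.** Opening a random entry of a verified table is an idea from cryptographic randomized response [1]. We fill the table by systematic sampling [12]. Our attack isolates an answer by pairwise independent hashing, as in [17].

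**Scope.** The constructions require the database to be independent of the setup, and each release needs its own public string. As in [2], the guarantee against a dishonest curator concerns the accepted answer, averaged over the public coins. It does not cover that curator's whole transcript. The lower bounds use the statistical privacy and perfect correctness required in [2].

## 2 Preliminaries

**Notation.** Databases lie in $X^n$, where $X$ is finite and $|X|\ge2$. Neighbors differ in one record. Answers lie in a finite set $Y$. For a function $m$ on $Y$, we write $m(E)=\sum_{y\in E}m(y)$. The task and the parameters $\epsilon,\delta,K$ are fixed while the security parameter $\lambda$ grows.

**Distributional Closeness.** We write $\mu\approx_{\epsilon,\delta}\nu$ if $\mu(E)\le e^\epsilon\nu(E)+\delta$ and $\nu(E)\le e^\epsilon\mu(E)+\delta$ for every event $E$. A mechanism is $(\epsilon,\delta)$-DP if its laws on any two neighbors are close in this sense.

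**Commitments and Σ-Protocols.** We use Pedersen commitments [15]. A commitment is a uniform group element, whatever its value, and it has exactly one opening to each value. Opening it to two different values reveals a discrete logarithm. Appendix A recalls the following standard construction.

**Fact 2.1** ([7]). *For every Boolean circuit there is a perfectly complete Σ-protocol, of polynomial cost, showing that given commitments to its wires contain an accepting computation. It has two further properties.*

- *For any rule that chooses the challenge from the statement and first message, the law of the transcript is the same for all witnesses.*
- *Two accepting transcripts with the same first message and different challenges efficiently yield either openings to an accepting computation or a commitment opened to two values.*

**Fact 2.2** (Forking lemma [3]). *Suppose an algorithm makes $N$ queries to a random oracle with range $C$, and with probability $a$ it succeeds and names one of its queries. Rerun it with fresh oracle answers from the named query onward. With probability at least $a(a/N-1/|C|)$, both runs succeed, name the same query, and receive different answers to it.*

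## 3 Certified DP with Few Challenges

**Interactive Setting.** The setup samples a public value $R$ independently of the database $D$. It contains the public parameters and any random oracle. The prover then interacts with the verifier and proposes an answer. The verifier outputs that answer or $\perp$.

The commitment to the database is part of this interaction. A *prover on $D$* commits to $D$, using coins of its choice, and is otherwise arbitrary. Formally, it writes an opening of its commitment to $D$ on a private tape.

**Definition 3.1** (Certified DP, [2, Definition 3.2 and Remark 3.2]). A scheme is *certified $(\epsilon,\delta)$-DP* if the following hold up to additive $\mathrm{negl}(\lambda)$ terms. All probabilities include $R$.

- *Correctness:* The honest parties never output $\perp$. We denote the law of their output by $p_D$.
- *Honest-Curator DP:* The view of any unbounded verifier, including $R$, is $(\epsilon,\delta)$-DP.
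- *Dishonest-Curator DP:* Let $\tilde p$ be the law of the honest verifier's output against a PPT prover on $D$, and let $\gamma=\tilde p(\perp)$. Then $\tilde p\approx_{\epsilon,\delta+O(\gamma)}p_{D'}$ for every neighbor $D'$ of $D$.

The scheme is *$(\alpha,\beta)$-accurate* for $f$ if, against every such prover, the output is within $\alpha$ of $f(D)$ except with probability $\beta+O(\gamma)+\mathrm{negl}(\lambda)$.

**Definition 3.2** ($K$ Challenges). A scheme has *$K$ challenges* if the verifier's messages are determined by $R$, the prover's messages, and an independent uniform $j\in[K]$. Any number of rounds is allowed.

**Remark 3.1** (Commitment Coins). The main body of [2] assumes an honest commitment phase, but its Fiat–Shamir attack reruns the entire prover. We follow the attack. If the commitment coins were trusted, the noise could be drawn from them and there would be nothing to grind.

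### 3.1 What Grinding Rules Out

For the rest of this section, fix a certified $(\epsilon,\delta)$-DP scheme with $K$ challenges, and put
$$\tau=\delta^{1/15},\qquad \ell=\ln(1/\tau)=L/15,\qquad T=\lceil\tau^{-4}\rceil.$$
Assume $\tau\le1/200$ and $K\le1/\tau$. We use finitely many adversaries, so we may take $\lambda$ large enough that all negligible terms are at most $\delta$.

Let $q_D(y)$ be the probability of the honest answer $y$ conditioned on $R$. It is a random variable with mean $p_D(y)$. Apply honest-curator DP to the event $\{(R,y):q_{D'}(y)>e^\epsilon q_D(y)\}$. For neighbors $D,D'$, this gives
$$\mathbb E\sum_y\big(q_{D'}(y)-e^\epsilon q_D(y)\big)_+\le2\delta.\tag{1}$$

Now draw $T$ independent random tapes for the honest prover on $D$. Let $m_i(y)$ be the fraction of challenges on which tape $i$ answers $y$. Given $R$, the $m_i$ are independent, take values in multiples of $1/K$, and have mean $q_D$. Define
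$$m^+(y)=\max_i m_i(y),\qquad m^-(y)=\min_i m_i(y).$$
No single tape need attain these extremes for all $y$. Nevertheless, their sums obey the DP constraints.

**Lemma 3.1.** *For every neighbor $D'$ of $D$ and every $E\subseteq Y$,*
$$\mathbb E\,m^+(E)\le e^{\epsilon}p_{D'}(E)+\tau^2,\qquad \mathbb E\,m^-(E)\ge e^{-\epsilon}p_{D'}(E)-\tau^2.$$

*Proof.* For $H\subseteq Y$, define two provers $\mathsf P_H^+$ and $\mathsf P_H^-$. Each draws the $T$ tapes and computes every $m_i$ by simulating all $K$ challenges. It then runs the honest prover on a tape that maximizes, respectively minimizes, $m_i(H)$. This takes $TK\le2\delta^{-1/3}$ simulations. By correctness, neither prover is ever rejected.

Let $\rho\in[\tau^{12},2\tau^{12}]$ be a power of two. Choose $H$ by including answers pairwise independently with probability $\rho$. Let $A$ be the support of $m^+$, so that $|A|\le TK$ and $m^+(Y)\le T$.

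Fix $R$, the tapes, and $y\in A$. The probability that $H$ contains both $y$ and another element of $A$ is at most $TK\rho^2$. When $A\cap H=\{y\}$, the prover $\mathsf P_H^\pm$ outputs $y$ with probability exactly $m^\pm(y)$. In every case, it outputs $y$ with probability at most $m^+(y)$. Summing over $y\in E$ and averaging gives
$$\mathbb E_H\Pr[\mathsf P_H^+\text{ outputs an element of }E\cap H]\ge\rho\,\mathbb E\,m^+(E)-T^2K\rho^2,$$
$$\mathbb E_H\Pr[\mathsf P_H^-\text{ outputs an element of }E\cap H]\le\rho\,\mathbb E\,m^-(E)+T^2K\rho^2.$$

Apply dishonest-curator DP for each fixed $H$, and note that $\mathbb E_H\,p_{D'}(E\cap H)=\rho\,p_{D'}(E)$. Both left-hand sides then lie between $e^{-\epsilon}\rho\,p_{D'}(E)-2\delta$ and $e^\epsilon\rho\,p_{D'}(E)+2\delta$. Divide by $\rho$ and use $2\delta/\rho+T^2K\rho\le10\tau^3\le\tau^2$. ∎

Call $y$ *borderline* for $(D,R)$ if $\tau^3/3<q_D(y)<\tau^2$.

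**Lemma 3.2.** *For every neighbor $D'$ of $D$ and every $E\subseteq Y$:*

*(a) $\mathbb E\,\#\{y\in E:q_D(y)>\tau^3/3\}\le6K\,p_{D'}(E)+2\tau$.*

*(b) $\mathbb E\,\#\{y\in E:q_D(y)\ge\tau^2\}\ge p_{D'}(E)/e-2\tau$.*

*(c) $\mathbb E\,\#\{y\in E:y\text{ is borderline for }(D,R)\}\le5\epsilon K\,p_{D'}(E)+4K\tau^2$.*

*Proof.* Condition on $R$. A nonzero $m_i(y)$ lies in $[1/K,1]$, so
$$q_D(y)\le\Pr[m_i(y)>0]\le Kq_D(y).$$

If $q_D(y)>\tau^3/3$, then $m^+(y)\ge1/K$ with probability at least $1-e^{-1/(3\tau)}\ge3/4$. Thus $\mathbb E[m^+(y)\mid R]\ge1/(2K)$, and Lemma 3.1 gives (a).

If $q_D(y)<\tau^2$, then $\Pr[m_i(y)>0]\le\tau$. Since $m^-(y)\le m_1(y)\mathbf 1[m_2(y)>0]$, we get $\mathbb E[m^-(y)\mid R]\le\tau q_D(y)$. These answers contribute at most $\tau$ in total to $\mathbb E\,m^-(E)$. Every other answer contributes at most $1$, so Lemma 3.1 gives (b).

A borderline $y$ has both $m^+(y)\ge1/K$ and $m^-(y)=0$ with probability at least $3/4-\tau\ge1/2$. The expectation in (c) is therefore at most
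$$2K\,\mathbb E[m^+(E)-m^-(E)]\le2K\big((e^\epsilon-e^{-\epsilon})p_{D'}(E)+2\tau^2\big).$$
Finally, $e^\epsilon-e^{-\epsilon}\le2.5\epsilon$. ∎

**Remark 3.2** (When Certification Is Impossible). Suppose $K=1$ and the guarantees hold for a fixed value of $R$. Lemma 3.1 with $E=Y$ gives $\sum_yq_D(y)^T\ge1/3$, so some answer has probability at least $1-\tau$. By (1), neighbors share this answer, and hence all databases do. So the impossibility asserted in [2] is correct if one conditions on the setup.

### 3.2 Stronger Privacy from Certified DP

**Theorem 3.3** (restated Theorem 1). *There is an $(O(\epsilon^*),O(\tau))$-DP mechanism $\mathsf M^*$ with $\Pr[\mathsf M^*(D)\in E]\le51Kp_D(E)+9\tau$ for all $D$ and $E$.*

*Proof.* Let $\theta=\ln(1+\epsilon K)$, so that $\theta\le2\ell$. For $q\ge0$, define
$$x(q)=\min\Big\{1,\max\Big\{0,\frac{\ln(q/\tau^3)}{\ell}\Big\}\Big\},\qquad w(q)=\frac{e^{\theta x(q)}-1}{\epsilon K}.$$
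Both functions are nondecreasing, vanish for $q\le\tau^3$, and equal $1$ for $q\ge\tau^2$. Put $W_D(y)=\mathbb E\,w(q_D(y))$. The mechanism $\mathsf M^*(D)$ outputs $y$ with probability $W_D(y)/W_D(Y)$.

Let $D'$ be any neighbor of $D$. Lemma 3.2(b) gives
$$p_{D'}(E)\le3W_D(E)+6\tau,\qquad W_D(Y)\ge1/e-2\tau\ge1/3.\tag{2}$$

**Accuracy:** By Lemma 3.2(a) and $p_{D'}(E)\le e\,p_D(E)+2\delta$, we have $W_D(E)\le17Kp_D(E)+3\tau$. Divide by $W_D(Y)\ge1/3$.

**Privacy:** Since $\theta e^\theta/(e^\theta-1)\le1+\theta$, the function $w$ is Lipschitz with constant $(1+\theta)/(\ell\tau^3)\le3/\tau^3$. Monotonicity and (1) give
$$W_{D'}(E)\le\mathbb E\sum_{y\in E}w(e^\epsilon q_D(y))+6\tau^{12}.$$

If $y$ is not borderline, then $w(e^\epsilon q_D(y))=w(q_D(y))$. For borderline answers, use $x(e^\epsilon q)\le x(q)+\epsilon/\ell$. With $a=\epsilon\theta/\ell=15\epsilon^*\le2\epsilon$, this yields
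$$w(e^\epsilon q)-w(q)\le(e^a-1)\Big(w(q)+\frac1{\epsilon K}\Big)\le4a\Big(w(q)+\frac1{\epsilon K}\Big).$$
Sum over borderline $y\in E$, and apply Lemma 3.2(c) followed by (2):
$$
\begin{aligned}
W_{D'}(E)&\le W_D(E)+4a\big(W_D(E)+5p_{D'}(E)+4\tau^2/\epsilon\big)+6\tau^{12}\\
&\le(1+64a)W_D(E)+241\tau.
\end{aligned}
$$
Exchanging $D$ and $D'$ and taking $E=Y$ shows that $W_D(Y)/W_{D'}(Y)\le1+64a+723\tau$. Therefore
$$\Pr[\mathsf M^*(D')\in E]\le e^{128a}\Pr[\mathsf M^*(D)\in E]+O(\tau).\qquad∎$$

## 4 Certified DP via Committed Tables

We first isolate the statistical object that the protocol needs.

**Definition 4.1** (Menu). A *menu* consists of a public random value $U$ and, for each database $D$, a distribution $q_D(\cdot\mid U)$ on $Y$. Write
$$p_D(y)=\mathbb E\,q_D(y\mid U),\qquad c_D(y)=\Pr[\,0<q_D(y\mid U)<1\,].$$
The menu is *valid* if:

- **(M1)** The pair $(U,y)$, where $y\sim q_D(\cdot\mid U)$, is $(\epsilon/2,\delta/8)$-DP.
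- **(M2)** For all $D$ and $E$, we have $c_D(E)/K\le(\epsilon/4)p_D(E)+\delta/8$.

It is *finite* if $U$ is sampled from finitely many fair bits and all probabilities are rational.

A table $(y_1,\dots,y_K)$ is *legal* for $(D,U)$ if each answer $y$ appears either $\lfloor Kq_D(y\mid U)\rfloor$ or $\lceil Kq_D(y\mid U)\rceil$ times.

### 4.1 Certifying a Menu

**Construction 4.1.** The setup publishes $U$, Pedersen parameters and a random oracle.

1. The prover divides the circle $[0,1)$ into half-open arcs of lengths $q_D(y\mid U)$. It draws a uniform $z$, to $\lambda$ bits of precision. It lets $y_j$ be the answer whose arc contains $z+j/K \bmod 1$.
2. Consider the circuit, with $U$ built in, that takes a database and a table and checks legality. The prover commits to all its wires on input $(D,y_1,\dots,y_K)$. It sends these commitments with the proof of Fact 2.1, made non-interactive by hashing the commitments and the proof's first message.
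3. The verifier checks the proof and sends a uniform $j\in[K]$.
4. The prover opens the bits of $y_j$. The verifier outputs $y_j$ if all checks pass.

When $K=1$, the prover sends the opening with its first message.

**Theorem 4.1.** *For a finite valid menu, Construction 4.1 is certified $(\epsilon,\delta)$-DP in the random oracle model under the discrete logarithm assumption. Every PPT prover on $D$ satisfies $\tilde p(E)\le p_D(E)+c_D(E)/K+\mathrm{negl}(\lambda)$ for all $E\subseteq Y$.*

*Proof.* **Correctness:** An arc of length $q$ contains $\lfloor Kq\rfloor$ or $\lceil Kq\rceil$ of $K$ equally spaced points. So the honest table is always legal. Each $y_j$ has law $q_D(\cdot\mid U)$, up to negligible error.

**Honest-Curator DP:** Fix the setup, including the whole oracle. The commitments are uniform. Given the commitments, the proof has the same law for every witness, by Fact 2.1. Hence the commitments, the proof, and any verifier's choice of $j$ are independent of the database and the table.

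The opened answer therefore has law $q_D(\cdot\mid U)$. Its opening is determined by the answer and the commitments. The view is thus a post-processing of $(U,y)$, and (M1) applies.

**Dishonest-Curator DP:** Fix the setup and the prover's coins, and try all $K$ challenges. The successful openings form a partial table. Call the run *bad* if the proof verifies but this partial table has no legal completion for $(D,U)$.

Suppose bad runs have non-negligible probability. Apply Fact 2.2 to the algorithm that tries all challenges, succeeds on bad runs, and names the oracle query used to verify the proof. By Fact 2.1, we obtain a double opening, or else openings to a database $\hat D$ and a table that is legal for $(\hat D,U)$. In the second case, since the run was bad, either $\hat D\ne D$ or the table contradicts an opened entry. Both give a double opening, contradicting the discrete logarithm assumption.

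Now complete each partial table to a legal one. Use an arbitrary legal table if the proof fails or the run is bad. Let $\hat p$ be the law of its $j$th entry. The frequency of $y$ in a legal table is within $1/K$ of $q_D(y\mid U)$, and equals it when that probability is $0$ or $1$. Since $j$ is independent of the table,
$$|\hat p(E)-p_D(E)|\le c_D(E)/K\le(\epsilon/4)p_D(E)+\delta/8.$$
We have $e^{-\epsilon/2}\le1-\epsilon/4$ and $1+\epsilon/4\le e^{\epsilon/2}$. Together with (M1), this gives $\hat p\approx_{\epsilon,\delta}p_{D'}$ for every neighbor $D'$.

Outside bad runs, the real output is either this $j$th entry or $\perp$. Up to negligible terms, it follows that $\tilde p(E)\le\hat p(E)$ for $E\subseteq Y$, and that $TV(\tilde p,\hat p)\le\gamma$. Hence $\tilde p\approx_{\epsilon,\delta+e\gamma}p_{D'}$. ∎

### 4.2 A Menu for Any Sufficiently Private Mechanism

Assume the hypotheses of Theorem 2, and let $\mu_D$ be the law of $\mathsf M(D)$. Put
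$$h=\tfrac12\ln(1+\epsilon K/4),\qquad b=4L/h.$$
Then $\frac18\ln(1+\epsilon K)\le h\le L$. Consequently $b\ge4$, $(b-1)h\ge3L$, and $4b\epsilon_0\le\epsilon/2$.

**Construction 4.2.** Let $U=(t_y)_{y\in Y}$ consist of independent exponential variables of mean $1$. Define
$$v_y=\mu_D(y)/t_y,\qquad g_y=\ln\big(\max_zv_z/v_y\big),\qquad S=\{y:g_y\le h\}.$$
Let $q_D(y\mid U)$ be proportional to $v_y^b$ on $S$, and zero elsewhere.

**Lemma 4.2.** *This menu satisfies $p_D(y)\le2\mu_D(y)$ and $c_D(y)\le(\epsilon K/4)p_D(y)$. The pair $(U,y)$ is $(\epsilon/2,\delta/9)$-DP.*

*Proof.* Write $\mu=\mu_D$. The variables $1/v_y$ are independent exponentials with rates $\mu(y)$. For $C>0$,
$$\Pr[Cv_y>v_z\text{ for all }z\ne y]=\frac{C\mu(y)}{C\mu(y)+1-\mu(y)}.$$
Thus $\Pr[g_y\le s]\le e^s\mu(y)$ for $s\ge0$, and $p_D(y)\ge\Pr[S=\{y\}]\ge e^{-h}\mu(y)$. It follows that
$$c_D(y)=\Pr[y\in S]-\Pr[S=\{y\}]\le(e^h-e^{-h})\mu(y)\le(e^{2h}-1)p_D(y)=\tfrac{\epsilon K}{4}p_D(y).$$
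Also, for $s\ge0$,
$$\mathbb E\big[e^{-bg_y}\mathbf 1[g_y\ge s]\big]\le\int_s^\infty be^{-bu}\Pr[g_y\le u]\,du\le2e^{-(b-1)s}\mu(y).\tag{3}$$
Since $q_D(y\mid U)\le e^{-bg_y}$, the case $s=0$ gives $p_D(y)\le2\mu(y)$.

For privacy, fix a neighbor $D'$ and write $\mu'=\mu_{D'}$. The set $B_+=\{y:\mu(y)>e^{2\epsilon_0}\mu'(y)\}$ satisfies $\mu(B_+)\le e^{-\epsilon_0}\mu(B_+)+\delta_0$. Hence $\mu'(B_+)\le\mu(B_+)\le2\delta_0/\epsilon_0$. Define $B_-$ symmetrically and let $B=B_+\cup B_-$. Both $\mu(B)$ and $\mu'(B)$ are at most $\delta/100$.

Let $\pi_D$ be the distribution proportional to $v_y^b$ on all of $Y$, so that $\pi_D(y)\le e^{-bg_y}$. Conditioning $\pi_D$ on $S$ gives $q_D$. Let $\hat q_D$ be $\pi_D$ conditioned on $Y\setminus B$. By (3),
$$\mathbb E\,TV(q_D,\hat q_D)\le\mathbb E[\pi_D(Y\setminus S)+\pi_D(B)]\le2\delta^3+2\mu(B)\le\delta/25.$$
The same bound holds for $D'$. For each $U$, the distributions $\hat q_D$ and $\hat q_{D'}$ agree pointwise within a factor $e^{4b\epsilon_0}\le e^{\epsilon/2}$. The additive privacy error is therefore at most $(1+e^{1/2})\delta/25<\delta/9$. ∎

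*Proof of Theorem 2.* We make the menu finite. For a large integer $N$, replace each $q_D(y\mid U)$ by $\lceil Nq_D(y\mid U)\rceil$ and normalize. This preserves supports, so it preserves $c_D$. Publish only the resulting list of distributions, which is a function of $U$ with finitely many values. Finally, approximate the law of this list by dyadic probabilities.

The approximation errors can be made arbitrarily small. By Lemma 4.2, we obtain a finite valid menu with $p_D(E)\le2\mu_D(E)+\delta/8$. Theorem 4.1 and (M2) give
$$\tilde p(E)\le\tfrac54p_D(E)+\delta/8+\mathrm{negl}(\lambda)\le3\mu_D(E)+\delta+\mathrm{negl}(\lambda).\qquad∎$$

## 5 Answering Counting Queries with Few Challenges

Let $f(D)=\sum_{x\in D}f(x)$ for a non-constant predicate $f$, and assume the hypotheses of Theorem 3. We prove its two halves in turn.

**Theorem 5.1** (Theorem 3, lower bound). *Every $(\alpha,\beta)$-accurate certified $(\epsilon,\delta)$-DP scheme for $f$ with $K$ challenges and $\alpha\ge1$ has $\alpha=\Omega(1/\epsilon+L/(\epsilon^2K))$.*

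*Proof.* Use the notation of Section 3, noting that now $\tau\le\epsilon^2/400$. Take a path of neighbors $D_0,\dots,D_n$ with $f(D_v)=v$. Let $E_v=\{y:|y-v|\le\alpha\}$ and $s=\lfloor2\alpha\rfloor+1\le3\alpha$. The sets $E_0,E_s,E_{2s},\dots$ are disjoint, and $p_{D_v}(E_v)\ge2/3-\delta$.

Consecutive output laws have total variation distance at most $2\epsilon$. If $s\le n$, then $TV(p_{D_0},p_{D_s})\ge1/4$, so $s\ge1/(8\epsilon)$. This bound also holds when $s>n$.

If $K>1/\tau$, we are done, because $1/\tau=\tau^{-1/2}e^{\ell/2}\ge20\ell/\epsilon\ge L/\epsilon$. So assume $K\le1/\tau$. Let $Z$ count the answers $y$ with $q_{D_v}(y)\ge\tau^2$ for some $v$. We bound $\mathbb EZ$ in two ways.

**Accuracy requires many answers.** Any neighbor $D'$ of $D_v$ has $p_{D'}(E_v)\ge(2/3-3\delta)/e\ge0.24$. By Lemma 3.2(b), the set $E_v$ contributes at least $0.24/e-2\tau\ge1/15$ to $\mathbb EZ$. There are at least $n/s$ disjoint sets, so $\mathbb EZ\ge n/(15s)$.

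**New answers appear slowly.** Recall the function $x$ from Theorem 3.3. It is $\tau^{-3}$-Lipschitz. Multiplying its argument by $e^\epsilon$ increases it by at most $\epsilon/\ell$, and only for borderline answers. By (1) and Lemma 3.2(c),
$$\mathbb E\sum_y\big(x(q_{D_{v+1}}(y))-x(q_{D_v}(y))\big)_+\le\frac\epsilon\ell(5\epsilon K+4K\tau^2)+2\tau^{12}\le\frac{6\epsilon^2K}\ell.$$
Lemma 3.2(a) gives $\mathbb E\sum_yx(q_{D_0}(y))\le7K$. For each answer counted by $Z$, the value of $x$ reaches $1$ somewhere on the path. Since $n\epsilon^2/\ell\ge15$,
$$\mathbb EZ\le7K+6n\epsilon^2K/\ell\le7n\epsilon^2K/\ell.$$

Comparing the two bounds gives $s\ge\ell/(105\epsilon^2K)$. ∎

For the upper bound, we run the exponential mechanism [13] on a public random grid. Occasionally the grid is coarse. This gives distant answers enough probability to mask a cheater's influence on them.

**Construction 5.1.** Let $Y=\{0,\dots,n\}$ and $k=\lceil(5/\epsilon)\ln(500/(\epsilon\delta))\rceil=O(L/\epsilon)$. Choose a rational $\omega\in[e^{-\epsilon/4},e^{-\epsilon/5}]$ with $O(\log(2/\epsilon))$ bits. Let $\sigma,\kappa_1,\kappa_0$ be, in turn, the largest powers of two satisfying
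$$\sigma\le\frac\beta8,\qquad\kappa_1\le\min\Big\{\epsilon,\frac{\sigma\epsilon K}{160k}\Big\},\qquad\kappa_0\le\min\Big\{\kappa_1,\frac1{10k}\Big\}.$$

1. The setup picks the rate $\kappa=\kappa_0$ with probability $\sigma$, and $\kappa=\kappa_1$ otherwise. It publishes a set $U\subseteq Y$ containing each point independently with probability $\kappa$.
2. Let $\Delta_y=|y-f(D)|$, $\Delta=\min_{y\in U}\Delta_y$, and $S=\{y\in U:\Delta_y\le\Delta+k\}$. Let $q_D(y\mid U)$ be proportional to $\omega^{\Delta_y}$ on $S$. If $U$ is empty, the answer is $0$.

**Theorem 5.2** (Theorem 3, upper bound). *This menu is finite and valid. Under the assumptions of Theorem 4.1, it gives an $(\alpha,\beta)$-accurate scheme with $\alpha=O_\beta(1/\epsilon+L/(\epsilon^2K))$ and the running time stated in Theorem 3.*

*Proof.* At most two answers lie at each distance from $f(D)$. For integers $t\ge0$,
$$2\sum_{i>t}\omega^i\le10\,\omega^t/\epsilon.\tag{4}$$

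**(M1):** Fix a nonempty $U$. Between neighbors, each $\Delta_y$ changes by at most $1$. So sampling from all of $U$ with weights $\omega^{\Delta_y}$ is $(\epsilon/2,0)$-DP. By (4), restricting to $S$ moves this distribution by at most $10\omega^k/\epsilon\le\delta/50$ in total variation. This gives (M1), since an empty $U$ reveals nothing.

**(M2):** Let $a_y$ count the $z\in Y$ with $\Delta_z<\Delta_y-k$. At rate $\kappa$, we have $\Pr[y\in S]=\kappa(1-\kappa)^{a_y}$. Given $y\in S$, we have $S=\{y\}$ unless $U$ contains another $z$ with $|\Delta_z-\Delta_y|\le k$. There are at most $4k+1\le5k$ such points. Since $\kappa_0\le\kappa\le\kappa_1$,
$$c_D(y)\le\min\{1,5k\kappa_1\}\,\kappa_1(1-\kappa_0)^{a_y}\le20k\kappa_0\kappa_1(1-\kappa_0)^{a_y}.$$
The coarse rate alone gives
$$p_D(y)\ge\sigma(1-5k\kappa_0)\,\kappa_0(1-\kappa_0)^{a_y}\ge\tfrac\sigma2\,\kappa_0(1-\kappa_0)^{a_y}.$$
Hence $c_D(y)/p_D(y)\le40k\kappa_1/\sigma\le\epsilon K/4$.

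**Accuracy:** Set $t_1=\lceil\ln(8/\beta)/\kappa_1\rceil$, $t_2=\lceil(5/\epsilon)\ln(80/\beta)\rceil$, and $\alpha=t_1+t_2$. This has the claimed order. We may assume $t_1\le n$, since otherwise every answer is accurate. An inaccurate honest answer requires one of three events:

- The setup picks the coarse rate. This has probability at most $\beta/8$.
- At rate $\kappa_1$, no point of $U$ is within $t_1$ of $f(D)$. This has probability at most $(1-\kappa_1)^{t_1}\le\beta/8$.
- At rate $\kappa_1$, the answer is farther than $\Delta+t_2$ from $f(D)$. Given $\Delta$, each farther point still lies in $U$ with probability $\kappa_1$. By (4), this event has probability at most $10\kappa_1\omega^{t_2}/\epsilon\le\beta/8$.

By Theorem 4.1 and the bound on $c_D$, any PPT prover gets an inaccurate answer accepted with probability at most $\frac54\cdot\frac{3\beta}8+\mathrm{negl}(\lambda)$, which is below $\beta$ for large $\lambda$.

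**Efficiency:** The circuit computes $f(D)$, evaluates at most $n+1$ rational weights, and checks a table of length $K$. Since $1/\epsilon\le n$ and $L\le n$, all of this has polynomial cost. ∎

**Remark 5.1** (The Factor $K$ in Theorem 1). This factor cannot be replaced by a constant. Fix $\epsilon$, take $K=\lceil L/\epsilon\rceil$, and let $\delta\to0$. Theorem 5.2 gives error $O(1/\epsilon)$ at any constant failure probability, while $\epsilon^*\to0$. A constant factor would then give a mechanism with bounded error whose privacy parameters both tend to zero, which is impossible.

**Many Counts at Once.** We use the following bound of Steinke and Ullman [16, Theorem 1.1]. Let $\epsilon'=O(1)$ and $2^{-\Omega(n)}\le\delta'\le n^{-1-\Omega(1)}$. Suppose an $(\epsilon',\delta')$-DP mechanism releases the column sums of a database in $\{\pm1\}^{n\times d}$, with expected average error $\alpha'\le n/10$. Then $\alpha'=\Omega(\sqrt{d\ln(1/\delta')}/\epsilon')$. We need this only when $d\ge\ln(1/\delta')$.

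*Proof of Corollary 1.* At $K=1$ we have $\epsilon^*=\Theta(\epsilon^2/L)$. Clip all answers to $[-n,n]^d$, so that errors are at most $2n$.

Suppose a non-interactive scheme has expected average error $\alpha$. Integrating the bound of Theorem 1 over error thresholds shows that $\mathsf M^*$ has expected average error at most $51\alpha+18n\delta^{1/15}\le51\alpha+1$. This mechanism is $(O(\epsilon^2/L),O(n^{-c/15}))$-DP. Either $51\alpha+1>n/10$ or the cited bound applies. Both cases give $\alpha=\Omega(\sqrt d\,L^{3/2}/\epsilon^2)$.

Conversely, the Gaussian mechanism [8, Theorem A.1], rounded and clipped, is $(\epsilon_0,\delta_0)$-DP with expected average error $O(\sqrt{d\ln(1/\delta_0)}/\epsilon_0)$. Here $\epsilon_0=\Theta(\epsilon^2/L)$ and $\ln(1/\delta_0)=O(L)$. Apply Theorem 2 and integrate in the same way. ∎

## A Σ-Protocols for Committed Circuits

A Pedersen commitment to a bit $u$ is $C=\mathsf g^u\mathsf h^r$, where $\mathsf g,\mathsf h$ generate a group of prime order. Schnorr's protocol proves knowledge of the discrete logarithm of $C\mathsf g^{-u}$ to base $\mathsf h$, which is an opening of $C$ to $u$.

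Write the circuit with NAND gates, so that every wire meets some gate. For each gate, take the OR over its four truth-table rows of the AND of the three corresponding opening statements. Also prove that the output wire opens to $1$. Run all of these proofs with a common challenge.

These compositions preserve perfect completeness, special soundness, and perfect special honest-verifier zero knowledge [7]. By the last property, for each fixed challenge the law of the transcript does not depend on the witness. The same then holds when the challenge is computed from the first message.

Special soundness extracts valid openings at every gate. If the gates agree on the value of every shared wire, these values form an accepting computation. Otherwise, some commitment has been opened to two values. This proves Fact 2.1.
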